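# Can Any Amount of Test-time Computation Solve Last-Token Prediction in Neural Symbolic Regression?

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural symbolic regression (NSR) writes a formula one token at a time. Sato and Sato (2025) showed that, if $\mathsf{TC}^0\neq\mathsf{NC}^1$, a Transformer of constant depth, polynomial width and logarithmic precision cannot always choose the best final token after a prefix of length $m$. We remove the conjecture and all three restrictions. On one fixed integer dataset, we show that (1) doing noticeably better than a coin flip requires a model of $2^{\Omega(m)}$ bits, however long it computes at test time, and (2) a Transformer with arbitrary real weights and exact softmax requires $2^{\Omega(m)}$ operations. Both bounds are optimal up to the constant in the exponent. We then examine prefixes without fitted constants, where a model needs either exponential size or a running time that is a tower of exponentials of height $\Omega(m)$. Finally, we show that the problem is as hard as general circuit evaluation even when all intermediate values are bounded.

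## 1 Introduction

Symbolic regression looks for a formula that explains numerical observations. NSR methods such as NeSymReS (Biggio et al., 2021) train a Transformer to emit that formula token by token. Ideally, each token would be chosen according to how well the finished formula can fit the data.

Sato and Sato (2025) isolated the simplest such choice, in which only the last leaf is missing. Their main theorem assumes $\mathsf{TC}^0\neq\mathsf{NC}^1$ and concludes that log-precision Transformers of constant depth and polynomial width fail at this task for some prefix length. Their hard instances encode Boolean formulas, which can be evaluated in linear time. The theorem therefore leaves open whether greater depth, higher precision or test-time computation removes the obstacle.

We first show that none of these does. With the four arithmetic operations and the cosine, the answers on a fixed dataset cannot be described in fewer than exponentially many bits. Up to a polynomial in its size, storing the table of all answers is the best that any method can do.

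This result relies on fitted constants, so we next turn to prefixes that contain none. Here test-time computation can replace model size, but only at a tower-of-exponentials cost. This holds on the very two data points that Sato and Sato use, with the same losses as in their proof.

Our contributions are the following.

- We prove an unconditional and optimal exponential lower bound. It holds for every large length, on average over an explicit distribution, and for real weights (Theorem 4.1).
- We determine the test-time cost without fitted constants, and extend the lower bound to a vocabulary that has no multiplication (Theorems 5.1 and 5.3).
- For instances with bounded values, we replace $\mathsf{TC}^0\neq\mathsf{NC}^1$ by the weakest assumption that excludes $\mathsf{TC}^0$ circuits (Theorem 5.3).

## 2 Related Work

**Table 1.** Lower bounds on inputs of length $m$.

| Result | Unconditional | Size excluded | Depth | Test-time steps allowed | Exact real weights |
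|---|---|---|---|---|---|
| Sato and Sato (2025) | – | polynomial | constant | one pass | – |
| Chen et al. (2024) | ✓ | width $m^{2^{-4L}}$ | $L\le\tilde O(\log\log m)$ | one pass | – |
| Theorem 4.1(1) | ✓ | $2^{\Omega(m)}$ | any | unlimited | – |
| Theorem 4.1(2) | ✓ | $2^{\Omega(m)}$ | $2^{\Omega(m)}$ | $2^{\Omega(m)}$ | ✓ |
| Theorem 5.1 | ✓ | $2^{\Omega(m)}$ | $2^{\Omega(m)}$ | tower of height $\Omega(m)$ | – |

The closest work is Sato and Sato (2025), which builds on Merrill and Sabharwal (2023) and Feng et al. (2023). Virgolin and Pissis (2022) proved that finding an entire expression is NP-hard.

Unconditional limitations of Transformers are known for other tasks. Chen et al. (2024) treat function composition in decoder-only models, and Le et al. (2026) prove a hierarchy in the length of the chain of thought. Dooley et al. (2026) bound real-valued Transformers through VC dimension; see also arXiv:2612.19070. We know of no earlier unconditional superpolynomial bound for last-token prediction.

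Our proofs draw on several classical ideas.

- Obtaining exponential circuit bounds by expressing a diagonal function is due to Stockmeyer and Meyer (2002).
- Richardson (1968) used trigonometric penalties to force real unknowns to be integers. Chaitin (1987) and Ord and Kieu (2003) placed incompressible information in Diophantine equations.
- Our count of real circuits follows Warren (1968) and Karpinski and Macintyre (1997).
- Fixed closed-form terms are known to express every Kalmár elementary function, using integer division (Mazzanti, 2002) or complex logarithms (Cappallo, 2026). The variant we need combines the bit masks of Jones and Matiyasevich (1984) with coefficient extraction as in Prunescu and Sauras-Altuzarra (2024).
- Multiplication by finite differences is a standard device (Lin et al., 2017). Storing gate values in the digits of one number follows Karloff and Ruzzo (1989).

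Undecidability alone does not give our main theorem. With unlimited time, the halting problem on $m$-bit inputs is solved by a program of $O(m)$ bits that knows how many of the inputs halt. In addition, each fitted constant in NSR occurs only once in the expression, so Richardson's construction does not apply directly.

## 3 Problem Formulation

### 3.1 Expressions and Data

We use the setting of Sato and Sato. Expressions are trees written in prefix notation. A leaf is one of the variables $x_1,\dots,x_d$ or the placeholder $C$. Each occurrence of $C$ is fitted separately in $\mathcal C=[c_{\min},c_{\max}]$, where we take $c_{\min}<c_{\max}$ rational.

The *loss* of a token sequence on a dataset is the infimum of its mean squared error, over the constants for which it is defined at every data point.

We write $\mathcal D_0$ for the dataset in their proof:
$$(x_1,x_2;y)=(1,0;1),\qquad (x_1,x_2;y)=(0,-1;0).$$
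Variables that are not mentioned are zero.

### 3.2 Predictors

We consider two kinds of predictor. Both may depend arbitrarily on the prefix length and on the dataset.

A *program* is a bit string run by a fixed efficient universal probabilistic Turing machine, and its *size* is its length. This covers a Transformer with finitely represented weights together with any algorithm around it, such as chain of thought, beam search, tree search or numerical verification.

A *real circuit* reads the one-hot encoding of the prefix and outputs the index of a token. Its gates are arbitrary real constants, $+,-,\times,\div,\exp,\log$, and $\operatorname{step}(z)=[z\ge0]$. All gates are exact and must be defined on the inputs considered. Its *size* is the number of gates.

Consider a real-weight Transformer with softmax or hard attention, ReLU, layer normalization and arbitrary positional encodings. It is a real circuit whose size is polynomial in the input length, width, depth and number of decoding steps.

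We put $\operatorname{tow}(0)=1$ and $\operatorname{tow}(k+1)=2^{\operatorname{tow}(k)}$, and write $\exp_j$ for the $j$-fold iterate of $\exp$. Circuit classes are non-uniform.

## 4 Theoretical Analysis on the Size of Last-Token Predictors

**Definition** (Sato and Sato, 2025). An instance of $\operatorname{LastTokenPrediction}(m)$ consists of a dataset and a prefix of $m$ tokens that lacks only its final leaf. The task is to return a leaf of least loss.

**Theorem 4.1.** *Suppose that $d\ge3$ and that the operators include $+,-,\times,\div,\cos$. There are an integer dataset, a constant $c>0$, and polynomial-time samplable distributions $\mu_m$ on prefixes of length $m$ such that, for all large $m$, each of the following returns the best leaf with probability at most $\frac12+2^{-cm}$:*

1. *every program of size at most $2^{cm}$, whatever its running time;*
2. *every real circuit of size at most $2^{cm}$.*

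*Each prefix in the support has $O(1)$ placeholders. Its best leaf is $x_1$ or $x_2$, and every other leaf has a loss more than $2^{cm}$ times as large.*

On a fixed dataset, a lookup table of size $2^{O(m)}$ answers every instance, and a coin flip succeeds on $\mu_m$ with probability $\frac12$. The theorem is therefore optimal up to the value of $c$.

The Transformers of Sato and Sato are simulated by polynomial-size threshold circuits (Merrill and Sabharwal, 2023). Hence their conclusion holds without any assumption, and at every large length.

The hypothesis covers the example vocabulary in their problem formulation and that of NeSymReS. It also covers that of transformer4sr, where $-$ and $\div$ are written with `neg` and `inv`. Their remaining vocabulary, used in the simplified experiments, is treated in the next section.

The proof uses the data points as switches. One expression tests a different constraint at each point, and together these tests force the constants to solve a Diophantine equation. The best fit selects the largest possible value of one unknown, whose parity is incompressible. Details are in Appendix A.2.

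## 5 Can Test-time Computation Help When No Constants Are Fitted?

### 5.1 Prefixes Without Placeholders

**Theorem 5.1.** *Consider either of the following settings.*

*(a) The operators include $+,-,\times,\div,\exp,\log,\cos,\arcsin$, as in NeSymReS, and the dataset is $\mathcal D_0$.*

*(b) The operators include $+,-,\exp,\cos,\tan$, as in the simplified experiments of Sato and Sato. The dataset is $\mathcal D_0$ with the constant columns $x_3=\ln\pi$ and $x_4=\ln\ln2$.*

*There are $c>0$ and polynomial-time samplable distributions on placeholder-free prefixes of length $m$ with the following property for all large $m$. Every program of size at most $2^{cm}$ that runs for at most $\operatorname{tow}(\lfloor cm\rfloor)$ steps returns the best leaf with probability at most $\frac12+2^{-cm}$.*

*The best leaf is $x_1$ or $x_2$. Its loss is $0$ in (a) and at most $2^{-m}$ in (b). Every other leaf has loss at least $\frac14$.*

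### 5.2 The Role of Large Values

We now fix $\mathcal D_0$ and the NeSymReS operators. These are the operators in (a), together with $\sin$, the square root and the powers $2,\dots,5$.

**Definition 5.2.** Let $R\ge2$. A prefix consisting of $+$ followed by a placeholder-free expression is *$R$-regular* if its best leaf wins by at least $\frac14$ and, at both data points:

- every subexpression has absolute value at most $R$;
- every divisor, and every argument of a logarithm or square root, has absolute value at least $1/R$;
- every argument of $\arcsin$ has absolute value at most $1-1/R$.

**Theorem 5.3.**

1. *One algorithm, given $R$, solves all $R$-regular instances in time $\operatorname{poly}(m,\log R)$. The instances of Theorem 5.1(a) are $\operatorname{tow}(m)$-regular.*
2. *Every problem in $\mathsf{P/poly}$ reduces to $256$-regular instances of polynomial length, with each token depending on at most one input bit. Hence these instances can be solved in $\mathsf{TC}^0$ if and only if $\mathsf{TC}^0=\mathsf{P/poly}$.*

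By part 1, the tower height $\Theta(m)$ is correct for the instances of Theorem 5.1(a). Part 1 also explains why large values appear there: a superpolynomial circuit bound on $2^{\operatorname{poly}(m)}$-regular instances is false. Part 2 gives the conclusion of Sato and Sato on bounded instances under $\mathsf{TC}^0\ne\mathsf{P/poly}$, which their assumption implies.

## 6 Conclusion

Last-token prediction requires exponential size unconditionally. With fitted constants, no amount of computation lets a small program solve it. Without them, a small program needs a tower of linear height.

Our bounds are asymptotic and concern constructed distributions, not the training distribution of an NSR model. They also use operators beyond $+,-,\times$, which suffice for the conditional theorem. Removing the assumption for that smaller vocabulary remains open.

## Appendix A: Theoretical Background and Proofs

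### A.1 Preliminary

We write $0=x_1-x_1$ and $1=\cos0$. With the four arithmetic operations, every rational number is then an expression. We use two published theorems.

**Lemma A.1** (Davis–Putnam–Robinson–Matiyasevich; see Matiyasevich, 1993). *Let $\mathcal R$ be a recursively enumerable set of pairs of positive integers. There are polynomials $P,Q$ with nonnegative integer coefficients such that, for positive integers $a,z_1$, we have $(a,z_1)\in\mathcal R$ exactly when $P(a,z_1,\dots,z_k)=Q(a,z_1,\dots,z_k)$ for some positive integers $z_2,\dots,z_k$.*

**Lemma A.2** (Khovanskii, 1991; see Gabrielov and Vorobjov, 2004). *The common zero set in $\mathbb R^n$ of finitely many real polynomials of degree at most two in $z_1,\dots,z_n,e^{z_1},\dots,e^{z_n}$ has at most $2^{O(n^2)}$ connected components.*

#### A.1.1 Counting Real Circuits

Call a real circuit *strict* on an input if all its gates are defined and no step gate receives $0$. Let $\mathcal F(\ell,T)$ be the set of functions on $\{0,1\}^\ell$ computed by circuits of size at most $T$ that end in a step gate and are strict on every input.

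**Lemma A.3.** *Let $T\ge\ell\ge2$.*

1. *A Boolean function computed by a real circuit of size $T$ belongs to $\mathcal F(\ell,O(T))$.*
2. *The sets $\mathcal F(\ell,T)$ are recursively enumerable, uniformly in $\ell$ and $T$.*
3. *$|\mathcal F(\ell,T)|\le2^{O(T^4)}$.*

*Proof.* (1) Append the gate $\operatorname{step}(\text{output}-\frac12)$. There are finitely many inputs, so some $\eta>0$ is smaller than the absolute value of every negative argument of a step gate. Replacing each $\operatorname{step}(z)$ by $\operatorname{step}(z+\eta)$ preserves its value and makes the circuit strict.

(2) Fix the wiring and gate types, and let $\theta\in\mathbb R^p$, with $p\le T$, list the constants. The set $\Omega$ of those $\theta$ for which the circuit is strict on every input is open. On $\Omega$ all gate values are smooth and the computed function is locally constant, so rational $\theta$ suffice. For rational $\theta\in\Omega$, interval arithmetic at increasing precision eventually certifies strictness and determines the function.

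(3) Keep the wiring fixed. A *guard* is the divisor of a division gate, or the argument of a logarithm or step gate, on one particular input. We view it as a function $g(\theta)$. There are at most $2^\ell T$ guards.

Choose one representative in $\Omega$ for each computed function. For each guard choose $\varepsilon_g>0$ smaller than $|g|$ at all representatives, and call $g$ *tight* at $\theta$ if $|g(\theta)|=\varepsilon_g$. A smooth image of $\Omega$ in $\mathbb R^{p+1}$ has measure zero. We can therefore choose the $\varepsilon_g$ so that at most $p$ guards are tight at any point of $\Omega$.

Let $K=\{\theta\in\Omega:|g(\theta)|\ge\varepsilon_g\text{ for all }g\}$. This set is closed in $\mathbb R^p$: along a convergent sequence in $K$ the guards stay away from zero, so by induction each gate is defined and continuous at the limit. For a computed function $f$, the part $K_f$ of $K$ that computes $f$ is nonempty, closed, and relatively open in $K$.

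Choose a point of $K_f$ whose set $J$ of tight guards is maximal under inclusion. Let $Z_J\subseteq\mathbb R^p$ be the set on which the circuit is strict on the inputs occurring in $J$ and all guards in $J$ are tight. Let $Y$ be the component of $Z_J$ containing the chosen point.

The set $Y\cap K_f$ is closed in $Y$. It is also open in $Y$, because by maximality no guard outside $J$ is tight at any of its points. Thus $Y\subseteq K_f$, and the pair $(J,Y)$ determines $f$.

To count the components of $Z_J$, introduce variables for the gate values on the at most $T$ inputs in $J$. With auxiliary variables $y'$, we express:

- $y=\log z$ by $z=e^y$;
- $y=z_1/z_2$ by $z_2y'=1$ and $y=z_1y'$;
- a strict step $y=\operatorname{step}(z)$ by $y^2=y$ and $(2y-1)z=e^{y'}$;
- tightness by $g^2=\varepsilon_g^2$.

The other gates are already equations of the required form. So $Z_J$ is a projection of a set as in Lemma A.2 with $n=O(T^2)$, and it has $2^{O(T^4)}$ components. There are at most $(2^\ell T+1)^T$ choices of $J$ and $2^{O(T\log T)}$ wirings. ∎

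#### A.1.2 Two Hard Functions

A program or function *approximates* $f:\{0,1\}^\ell\to\{0,1\}$ if it outputs $f(w)$ with probability greater than $\frac12+2^{-\ell/3}$, for uniform $w$. List all such $f$ lexicographically as $f_0,f_1,\dots$, and define:

- $h_\ell$, the first function approximated by no program of size at most $2^{\ell/3}$ and by no member of $\mathcal F(\ell,\lfloor2^{\ell/13}\rfloor)$. Its index in the list is $j_\ell$.
- $h'_\ell$, the first function approximated by no program of size at most $2^{\ell/3}$ that is stopped after $\operatorname{tow}(\ell)$ steps.

**Lemma A.4.** *There is $\ell_0$ such that both functions exist for all $\ell\ge\ell_0$. The set $\{(\ell,j):\ell\ge\ell_0,\ j\le j_\ell\}$ is recursively enumerable, and $h'_\ell$ is computable in time $2^{O(\operatorname{tow}(\ell))}$.*

*Proof.* Put $x=2^{\ell/3}$. Fix a program or function and choose $f$ uniformly. The $2^\ell$ numbers $\Pr[\text{output on }w=f(w)]$ are independent, lie in $[0,1]$, and have mean at most $\frac12$. By Hoeffding's inequality, $f$ is approximated with probability at most $e^{-2x}$. By Lemma A.3 there are at most $3\cdot2^x$ candidates for large $\ell$, so some $f$ escapes all of them.

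We have $j\le j_\ell$ exactly when each of $f_0,\dots,f_{j-1}$ is approximated by a candidate. This condition is enumerable, by Lemma A.3(2) and because a program's success probability is an increasing limit of computable rationals.

Finally, $h'_\ell$ is found by trying all functions, programs, inputs and coin sequences. The time bound follows from $2^\ell\le\operatorname{tow}(\ell)$. ∎

**Lemma A.5** (Transfer). *Fix a dataset and one of the vocabularies above. Suppose a polynomial-time map sends each sufficiently long $w\in\{0,1\}^\ell$ to an expression $V_w$ with $O(\ell)$ tokens, such that the unique best leaf after the prefix $(+,V_w)$ is $x_{1+h_\ell(w)}$. Then the success bounds of Theorem 4.1 hold. With $h'_\ell$ in place of $h_\ell$, the success bound of Theorem 5.1 holds.*

*Proof.* Each vocabulary has two identically zero expressions whose lengths differ by one: either $0\times x_1$ and $0\times\cos x_1$, or $0$ and $\tan0$. Adding copies of them lengthens $V_w$ by any sufficiently large amount. For a large constant $K$ and $\ell=\lfloor m/K\rfloor$, we can thus pad every prefix to length exactly $m$. Choosing $w$ uniformly defines the distribution.

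Compose a predictor with this map, and output $1$ if it returns $x_2$ and $0$ if it returns anything else. For a program this adds $O(\log m)$ bits and polynomial overhead in time. For a real circuit it adds $\operatorname{poly}(m)$ gates, after which Lemma A.3(1) applies.

Take $c=1/(14K)$. For large $m$, the composed predictor is among those excluded in the definition of the hard function. Its success probability is therefore at most $\frac12+2^{-\ell/3}\le\frac12+2^{-cm}$. ∎

### A.2 Main Theorem

*Proof of Theorem 4.1.*

**Step 1 (Diophantine equation).** Let $a(w)$ be the integer with binary expansion $1w$. By Lemma A.4, the set
$$\mathcal R=\bigl\{\bigl(a(w),\ 2^{\ell(j+1)}+f_j(w)\bigr):\ \ell=|w|\ge\ell_0,\ 0\le j\le j_\ell\bigr\}$$
is recursively enumerable. Fix $w$, put $a=a(w)$, and let $r^*$ be the largest $r$ with $(a,r)\in\mathcal R$. Then
$$r^*\ge2^\ell,\qquad r^*\equiv h_\ell(w)\pmod2,\qquad r\le2^{1-\ell}r^*\ \text{ for every other such }r.\tag{1}$$

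Take $P,Q$ from Lemma A.1, and add $z_1+\dots+z_k$ to both so that every unknown occurs on both sides. Write each polynomial as a sum of products of factors from $\{a,z_1,\dots,z_k\}$, repeating summands in place of coefficients. Replace every occurrence of an unknown by a fresh variable, called a *copy* of that unknown. Call the resulting expressions $\tilde P$ and $\tilde Q$.

Each copy, and one further variable $G$, is written as $(c_{\max}-c_{\min})/(C-c_{\min})$ and so ranges over $[1,\infty)$. A last variable $\omega$ is written as an affine function of $C$ with range $[6,7]$. The integer $a$ is written by Horner's rule with $O(\ell)$ tokens.

**Step 2 (construction).** For a quantity $v$ put $[v]=1+\sigma_v(v-1)$, which equals $v$ when $\sigma_v=1$ and $1$ when $\sigma_v=0$. Form $P^\circ$ from $\tilde P$ by replacing every factor $v$ by $[v]$, each with its own $\sigma_v$, and multiplying every summand by its own weight. Form $Q^\circ$ in the same way. Define
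$$V_w=\kappa\,[G]\left(\cos\lambda-\cos\frac{[\omega]}{\gamma+P^\circ/Q^\circ}\right)-\mu .$$
Every fitted variable occurs exactly once. We call the weights, the $\sigma_v$ and $\kappa,\lambda,\gamma,\mu$ the *switches*.

Rational switch values can make $P^\circ$ equal to $\tilde P$, to any single copy in $\tilde P$, or to $1$ or $2$. The same holds for $Q^\circ$. Hence they can turn $V_w$ into each of the following:

- $U_0=\frac12\bigl(1-\cos(\omega v/2)\bigr)$, for one fixed copy $v$ of $z_1$ in $\tilde Q$;
- $U_1=1-\cos(1/v)$, for one fixed copy $v$ of $z_1$ in $\tilde P$;
- (i) $G\bigl(1-\cos(1/\tilde P)\bigr)-1$;
- (ii) $G(1-\cos\omega)$, and $G(1-\cos\omega v)$ for each copy $v$ in $\tilde Q$;
- (iii) $G\bigl(\cos\frac12-\cos\frac1{1+\rho}\bigr)$, for $\rho=\tilde P/\tilde Q$ and for each $\rho=v/v'$, where $v$ in $\tilde P$ and $v'$ in $\tilde Q$ are copies of the same unknown.

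Number the expressions in (i)–(iii) as $U_2,\dots,U_n$. Replace each switch by a rational polynomial in $x_3$ that takes, at $x_3=i$, the value needed for $U_i$.

The dataset consists of $\mathcal D_0$ with $x_3=0$, together with the points $(x_1,x_2,x_3;y)=(0,0,i;0)$ for $1\le i\le n$. It does not depend on $w$ or $\ell$. The expression $V_w$ has $O(\ell)$ tokens and $O(1)$ placeholders.

For $b\in\{0,1\}$, completing $(+,V_w)$ by $x_{1+b}$ gives the sum of squared errors
$$S_b=2(U_0-b)^2+\sum_{i=1}^nU_i^2 .$$
Any other leaf gives equal predictions on the two points of $\mathcal D_0$, so its sum is at least $\frac12$.

**Step 3 (the correct leaf).** Take a solution of $P=Q$ with $z_1=r^*$ and assign it to the copies. Put $\omega=2\pi$ and $G=1/(1-\cos(1/P))\ge1$. Then $U_2=\dots=U_n=0$ and $U_0=h_\ell(w)$. Therefore
$$\inf S_{h_\ell(w)}\le\bigl(1-\cos(1/r^*)\bigr)^2\le(r^*)^{-4}.\tag{2}$$

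**Step 4 (soundness).** Suppose that some choice of constants gives $S_b\le\eta^2$, where $\eta>0$ is small. Both $\eta$ and all implied constants below depend only on $P$ and $Q$.

By (i) and the inequality $1-\cos z\le z^2/2$, we have $G\ge\tilde P^2$. Put $\delta=\sqrt\eta/\tilde P$. The factors multiplying $G$ in (ii) and (iii) then have absolute value at most $\delta^2$.

By (ii), $\omega=2\pi+O(\delta)$. Also, for each copy $v$ in $\tilde Q$, the number $\omega v\ge6$ is within $O(\delta)$ of a positive multiple of $2\pi$. So $v$ is a positive integer times $1+O(\delta)$.

The function $\rho\mapsto\cos\frac1{1+\rho}$ is strictly increasing on $(0,\infty)$ and has nonzero derivative at $1$. Hence every ratio in (iii) is $1+O(\delta)$. Any two copies of one unknown are linked by at most two such ratios. There are thus positive integers $\hat z_1,\dots,\hat z_k$ such that every copy of $z_i$ equals $\hat z_i(1+O(\delta))$.

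All summands are positive and have bounded degree. Uniformly in $a$, it follows that
$$\tilde P=P(a,\hat z)(1+O(\delta)),\qquad\tilde Q=Q(a,\hat z)(1+O(\delta)).$$
Together with $\tilde P/\tilde Q=1+O(\delta)$, this gives
$$|P(a,\hat z)-Q(a,\hat z)|=O(\delta\tilde P)=O(\sqrt\eta)<1 .$$
The two integers are therefore equal, and $(a,r)\in\mathcal R$ for $r=\hat z_1$.

Since $r=O(\tilde P)$, the argument of the cosine in $U_0$ is $\pi r+O(\sqrt\eta)$. Thus $U_0=(r\bmod2)+O(\sqrt\eta)$, which forces $r\equiv b\pmod2$. Moreover $U_1=\Omega(r^{-2})$.

If $b\ne h_\ell(w)$, then $r\ne r^*$, and (1) yields
$$S_b=\Omega\bigl(2^{4\ell}(r^*)^{-4}\bigr).\tag{3}$$
Because $r^*\ge2^\ell$, the same lower bound holds when $S_b>\eta^2$, and for all leaves other than $x_1$ and $x_2$.

**Step 5 (conclusion).** By (2) and (3), for large $\ell$ every wrong leaf has more than $2^\ell$ times the loss of $x_{1+h_\ell(w)}$. Lemma A.5 completes the proof. ∎

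### A.3 Prefixes Without Placeholders

**Lemma A.6** (Computation as a coefficient). *Let $A\subseteq\mathbb N$ be decidable in time polynomial in the value of the input. There are a constant $j$ and a term $u(a)$, built from $1,a,+,-,\times$ and $z\mapsto2^z$, such that for every integer $a\ge2$,*
$$2^a\le\frac1{u(a)}\le\exp_j(a),\qquad\Bigl|\cos\frac\pi{u(a)}-(-1)^{[a\in A]}\Bigr|\le\pi2^{-a}.$$

*Proof.* **Step 1 (tableau).** Take a one-tape machine for $A$ that starts on cell $1$, with marks in cells $1$ and $a$, and never moves left of cell $1$. On acceptance it erases the tape and its head disappears. On rejection its head stays in place forever.

Encode the content of a cell, including the state if the head is there, as a digit in $\{0,\dots,q-1\}$. Here $q$ is a power of two, and $0$ means a blank cell without the head. One step of the machine is a local rule $\varphi$ on three adjacent digits, with $\varphi(0,0,0)=0$.

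Let $W$ be a sufficiently large fixed power of $a$. All configurations are then supported on cells $1,\dots,W-2$, and an accepting run has vanished by time $W-1$. Concatenate cells $0,\dots,W-1$ of successive configurations into a sequence $s_0,s_1,\dots$, and put $s_{-1}=0$. Then
$$s_{i+W}=\varphi(s_{i-1},s_i,s_{i+1})\qquad(i\ge0).\tag{4}$$
With $n=W^2$, we have $a\in A$ exactly when $s_i=0$ for all $i\ge n-1$. The first row has the value $I=\sum_{i<W}s_iq^i=\alpha q+\beta q^a$, for fixed digits $\alpha,\beta$.

**Step 2 (linear equations).** Introduce a nonnegative integer $k_\tau$ for each triple of digits $\tau=(\tau_1,\tau_2,\tau_3)$. Call $k$ *disjoint* if no two of its entries share a binary digit $1$. Put $X_t=\sum_\tau\tau_tk_\tau$ and $Y=\sum_\tau\varphi(\tau)k_\tau$, and consider
$$(q-1)\sum_\tau k_\tau=q^n-1,\quad X_1-qX_2=0,\quad X_2-qX_3=0,\quad X_2-q^WY=I.\tag{5}$$

For disjoint $k$, the first equation says that each position $i<n$ receives exactly one triple $\tau^{(i)}$, with $k_\tau=\sum_{i:\tau^{(i)}=\tau}q^i$. Let $s'_i$ be the base-$q$ digits of $X_2$, extended by zeros. The next two equations say that $s'_0=s'_{n-1}=0$ and $\tau^{(i)}=(s'_{i-1},s'_i,s'_{i+1})$.

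The last equation then says that $s'$ has first row $I$ and satisfies (4), which means $s'=s$. Thus (5) has exactly one disjoint solution if $a\in A$, and none otherwise.

**Step 3 (one equation).** All coefficients and right-hand sides in (5) have absolute value at most $H=q^n$. Put $M=6H^2$. Adding the four equations with weights $M^3,M^2,M,1$ gives an equation
$$\sum_\tau L_\tau k_\tau=N,\qquad\text{where }L_\tau\ge M^3/2\text{ and }a\le N\le2HM^3 .\tag{6}$$

A nonnegative solution of (6) has $\sum_\tau k_\tau\le4H$. The two sides of each equation in (5) then differ by at most $4H^2+H<M$. Reducing modulo $M$ repeatedly shows that all four differences vanish. So (5) and (6) have the same nonnegative integer solutions.

**Step 4 (extraction).** Let $p(z)=\sum_\tau z^{L_\tau}$ and $1/(1-p(z))=\sum_ic_iz^i$. By induction, $0\le c_i\le q^{3i}$. As formal power series,
$$\frac1{1-p}=\prod_{i\ge0}\bigl(1+p^{2^i}\bigr)\equiv\prod_{i\ge0}\Bigl(1+\sum_\tau z^{2^iL_\tau}\Bigr)\pmod2 .$$
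Expanding the last product assigns each binary position to at most one triple. Hence $c_N$ is congruent modulo $2$ to the number of disjoint solutions of (6), which is $[a\in A]$.

Put $B=q^{9N}$ and $u=B^{-N}\bigl(1-\sum_\tau B^{-L_\tau}\bigr)$. This is a term of the required kind, and
$$1/u=\sum_ic_iB^{N-i}.$$
The summands with $i<N$ are even integers. Those with $i>N$ total at most $2q^{3N+3}/B\le2^{-a}$. This proves the estimate for the cosine.

Finally, $B^N\le1/u\le2B^N$. Since $B^N$ is a fixed term in $a$, it is bounded by a tower of fixed height. ∎

**Lemma A.7** (Removing multiplication). *For every term $F(z_1,\dots,z_k)$ over $+,-,\times,\exp$, there are a term $F'(y_1,\dots,y_k,t)$ over $+,-,\exp$ and a constant $j$ such that*
$$|F'(y,t)-F(e^{y_1},\dots,e^{y_k})|\le e^{-t}\exp_j(R)$$
*whenever $R\ge1$, all $|y_i|\le R$, and $t\ge\exp_j(R)$.*

*Proof.* Put $\varepsilon=e^{-t}$. Let $O^*$ hide a factor $\exp_i(R)$, where $i$ depends only on $F$. Every subterm $E$ of $F$ has value $O^*(1)$. We construct by induction a term $\hat E=\varepsilon E+O^*(\varepsilon^2)$.

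For the leaf $z_i$, take $\exp(y_i-t)$. Sums and differences are formed directly. Given $\hat E$, the term
$$\operatorname{up}(\hat E)=e^{t+\hat E}-e^t=E+O^*(\varepsilon)$$
recovers the unscaled value. For $\exp E$ we may therefore take $\exp(\operatorname{up}(\hat E)-t)$. For $E_1\times E_2$, take
$$e^{t+\hat E_1+\hat E_2}-e^{t+\hat E_1}-e^{t+\hat E_2}+e^t=\varepsilon^{-1}\bigl(e^{\hat E_1}-1\bigr)\bigl(e^{\hat E_2}-1\bigr)=\varepsilon E_1E_2+O^*(\varepsilon^2).$$

Each estimate uses $|e^z-1-z|\le z^2$ for $|z|\le1$, at an argument $z=O^*(\varepsilon)$. All of them are valid once $j$ is large enough. Set $F'=\operatorname{up}(\hat F)$. ∎

*Proof of Theorem 5.1.*

**Step 1 (encoding).** Give the empty string the code $2$, and put $\langle wb\rangle=2^{\langle w\rangle+b}$ for $b\in\{0,1\}$. All codes are even, so $w$ is recovered by repeatedly taking binary logarithms and parities. Induction gives
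$$\operatorname{tow}(\ell+1)\le\langle w\rangle\le\operatorname{tow}(\ell+2)-2\qquad(\ell=|w|).$$
By Lemma A.4, the set $A=\{\langle w\rangle:|w|\ge\ell_0,\ h'_{|w|}(w)=1\}$ is decidable in time polynomial in the value of its input. Take $u$ from Lemma A.6, and put $a=\langle w\rangle$.

**Step 2 (setting (a)).** Write $2^z=\exp(z\times\log2)$ and $\pi=6\arcsin\frac12$. Then $a$ is an expression with $O(\ell)$ tokens. So is $\chi=\cos(\pi/u(a))$, because $u$ is a fixed term. Using $|\chi|=\exp(\log(\chi\times\chi)/2)$, put
$$V_w=\tfrac12\bigl(1-\chi/|\chi|\bigr).$$
By Lemma A.6, this equals $h'_\ell(w)$ exactly.

**Step 3 (setting (b)).** We have $\ln2=e^{x_4}$ and
$$\ln\langle wb\rangle=\exp(\ln\langle w\rangle+x_4)+b\,e^{x_4},$$
where the last summand is simply present or absent. Thus $\ln a$ is an expression over $+,\exp$ with $O(\ell)$ tokens.

Put $\nu=u(a)/\pi$. The number $\pi/2-\nu$ is a fixed term over $+,-,\times,\exp$ in the quantities $1,a,\ln2,\frac12,\pi,1/\pi$. Their logarithms are $0,\ln a,x_4,-e^{x_4},x_3,-x_3$, all of which are available.

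Apply Lemma A.7 with $R=a$ and $t=\exp_i(a)$. Since $1/\nu$ is bounded by a tower of fixed height in $a$, a large constant $i$ gives an expression $F'=\pi/2-\nu'$ with $|\nu'-\nu|\le\nu^3$. It has $O(\ell)$ tokens. Now
$$\tan F'=\cot\nu'=1/\nu+O(\nu),$$
and hence $\chi=\cos(\tan F')=(-1)^{h'_\ell(w)}+O(2^{-a})$.

Put $V_w=\exp\bigl(-\exp(e^{a+\chi}-e^a)\bigr)$. The difference $e^{a+\chi}-e^a$ is at least $a$ when $\chi\ge\frac12$, and at most $-a$ when $\chi\le-\frac12$. So $|V_w-h'_\ell(w)|\le e^{-a}$ for large $\ell$.

**Step 4 (losses).** In both settings $V_w$ has the same value at the two data points. The leaf $x_1$ has loss $V_w^2$, and $x_2$ has loss $(1-V_w)^2$. Every other leaf gives equal predictions at the two points and has loss at least $\frac14$. In (b), the best loss is at most $e^{-2a}\le2^{-m}$. Lemma A.5 completes the proof. ∎

### A.4 Regular Instances

*Proof of Theorem 5.3.*

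**Step 1 (upper bound).** In an $R$-regular expression, each operator is $R^{O(1)}$-Lipschitz within distance $1/(2R)$ of its true arguments. Errors of $2^{-p}$ at the nodes therefore accumulate to at most $R^{O(m)}2^{-p}$, and $p=O(m\log R)$ bits suffice.

Each operator can be evaluated to this precision in polynomial time (Brent, 1976). The best value of a final $C$ is the mean residual, clipped to $\mathcal C$. We can thus compute every loss to within $\frac1{10}$ and identify the best leaf.

In Theorem 5.1(a), all values and all reciprocals of divisors are at most $\exp_{O(1)}(a)\le\operatorname{tow}(\ell+O(1))\le\operatorname{tow}(m)$ in absolute value. Logarithms are taken only of $2$ and of $\chi^2\ge\frac14$, and $\arcsin$ only of $\frac12$. These instances are therefore $\operatorname{tow}(m)$-regular.

**Step 2 (circuits as digits).** Take a NAND circuit with nodes $1,\dots,n-1$ in topological order, the last being the output. Represent true and false by $+1$ and $-1$, and put $v_0=1$. Define $d_k=\sum_{j<k}c_{jk}v_j$ and $v_k=\operatorname{sgn}d_k$ as follows:

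- $d_k=\pm v_0$ for an input node, according to its bit;
- $d_k=v_0-v_i-v_j$ for the NAND of nodes $i$ and $j$;
- $d_n=2v_0+v_{n-1}$.

For $k<n$, the number $v_k$ is the value of node $k$. Also $d_k\in\{-1,1,3\}$ and $\sum_j|c_{jk}|\le3$. Put
$$X_k=\sum_{i=k}^n8^{k-i}\sum_{j<k}c_{ji}v_j,\qquad\gamma_k=\sum_{i=k+1}^n8^{k-i}c_{ki}.$$
Since $|X_k-d_k|\le\frac37$, the number $X_k$ has sign $v_k$, and $\frac47\le|X_k|\le\frac{24}7$.

**Step 3 (folding).** Let $e_k=d_k-2v_k\in\{\pm1\}$. The definitions give
$$v_k\bigl(|X_k|+\gamma_k-2\bigr)=e_k+X_{k+1}/8 .$$
The absolute value of the right side is $1+e_kX_{k+1}/8$. Hence
$$|X_{k+1}|=8\,\Bigl|\,\bigl|\,|X_k|+\gamma_k-2\,\bigr|-1\,\Bigr| ,$$
and this recurrence uses $|X_k|$ only once.

Write $|z|$ as the square root of `pow2`$(z)$, and write $X_1$ and each $\gamma_k$ by Horner's rule with division by $8$. Since $X_n=d_n$, the expression $V=(|X_n|-1)/2$ equals the output bit. It has $O(n^2)$ tokens. All its intermediate values are at most $16$ in absolute value, and every square root has an argument of at least $1/196$.

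As in Step 4 of the proof of Theorem 5.1, the best leaf after $(+,V)$ is $x_{1+V}$, and it wins by at least $\frac14$. The instance is thus $256$-regular. Each input bit affects only one $+$ or $-$ token, inside $X_1$.

Consequently, $\mathsf{TC}^0$ circuits for these instances would give $\mathsf{P/poly}\subseteq\mathsf{TC}^0$. The converse follows from Step 1. ∎
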